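\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\T}{^\top}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\din}{d^{\mathrm{in}}}
\newcommand{\dout}{d^{\mathrm{out}}}
\newcommand{\bin}{\bar d^{\mathrm{in}}}
\newcommand{\bout}{\bar d^{\mathrm{out}}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\vol}{\mathrm{vol}}

\title{The exact recovery threshold of personalized PageRank\\ in block model graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when personalized PageRank (PPR) returns exactly the community of its seed nodes. We study random graphs with independent edges, including the degree-corrected stochastic block model, with no bound on the ratio of the largest to the smallest degree. First, we remove the size of the graph from the entrywise error bound of Chen, Zhang and Rohe for degree-adjusted PPR: in an undirected graph, the degrees need only be logarithmic in the volume of the seed set. Second, we show that each entry of the PPR vector is close to an explicit weighted count of neighbors. This yields a sharp threshold for exact recovery. The threshold holds down to the connectivity scale and covers unadjusted, adjusted and regularized PPR, in undirected graphs and in directed graphs that satisfy a balance condition. It corrects the earlier claim that any seed set suffices. With $N$ nodes, equal blocks of size $n$ and degree $\log N\ll\delta\ll N$, the critical number of seeds is $\mu^*n\log N/\delta$ for an explicit constant $\mu^*$. We also give a model in which regularization succeeds while the other two rankings fail.
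\end{abstract}

\section{Introduction}

A researcher who wants one community of a very large network can rarely download the network first. What is usually available is a list of known members, the seeds, and a way to follow links. Personalized PageRank (PPR) turns these into a sample. A walker follows random links and, at each step, jumps back to the seeds with probability $\alpha$. Nodes are ranked by the share of time that the walker spends on them, usually after dividing by degree. This paper asks when the top of the ranking is precisely the community.

Local clustering by random walks goes back to \citet{spielman}, and the PPR version with its degree adjustment is due to \citet{acl}. Their guarantees concern the conductance of the output. A later line of work asks whether the output matches a planted community. \citet{kloumann} connected PPR with linear discriminant analysis in dense block models, and \citet{li} studied the mean-field behavior of more general walk weights. \citet{akor} proved entrywise convergence in Chung--Lu graphs with comparable, superlogarithmic degrees and a diffuse restart distribution. In a planted subgraph model, \citet{akl} showed that the score of a typical node concentrates when it expects many more than $\log N$ seed neighbors. They also showed that concentration can fail when it expects a bounded number, and traced the failure to the neighbors of the seeds. \citet{banerjee} bounded the misclassified proportion in a sparse directed block model, and \citet{ha} gave recovery guarantees for $\ell_1$-regularized PageRank.

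The closest work is \citet{czr}, whose results we cite by their arXiv numbering. They consider a degree-corrected stochastic block model (DC-SBM) on $N$ nodes whose expected degrees are all of order $\delta\ge C\log N$. Their Theorem 2 bounds the error of PPR and of adjusted PPR by $O(\sqrt{\log N/\delta})$, relative to the largest population entry. Their Corollary 1 concludes exact recovery from any seeds. They leave open whether degrees of order $\log N$ can be avoided, and whether their regularized adjustment has any guarantee.

For estimators that see the whole graph, sharp exact recovery thresholds are well understood \citep{abh,mns,as}; see \citet{arts} for recent work with degree correction. To our knowledge, no such threshold was known for PPR.

\subsection{An illustrative example}\label{sec:example}

Take three blocks of size $n=N/3$ and expected degree $\delta=\log^2N$. In expectation, let each node send 60\% of its edges to its own block and 20\% to each other block. Use one seed and $\alpha=0.15$. The hypotheses of Corollary 1 in \citet{czr} hold, but exact recovery fails.

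Indeed, with probability tending to one, all degrees lie in $[\delta/2,2\delta]$ and the seed has a neighbor in another block. Walks of length one give that neighbor an adjusted score of at least $\alpha(1-\alpha)/(4\delta^2)$. Since the PPR vector sums to one, some member of the seed's block scores at most $2/(n\delta)$, which is far smaller. Section \ref{sec:pop} locates the discrepancy in one omitted term of the population formula.

A correct guarantee must therefore depend on the seeds. In this example, Corollary \ref{cor:seeds} places the transition from failure to success at about $8.0\,n/\log N$ seeds.

\subsection{Main contributions}

The paper contributes (a) stronger entrywise control of the PPR vector and (b) the threshold for exact recovery.

\begin{enumerate}[(a)]
\item Theorem \ref{thm:free} bounds the error of adjusted PPR with no reference to $N$ or to the degree ratio. Theorem \ref{thm:expand} identifies the leading term of the error:
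\begin{quote}\em
The PPR value of a node is, up to a small remainder, the mass that its observed neighbors would send to it in the population graph.
\end{quote}
For fixed $\alpha$, the two theorems contain both bounds in Theorem 2 of \citet{czr}. With one seed, they improve its rate for the PPR vector from $\sqrt{\log N/\delta}$ to $\log N/\delta$.

\item Theorem \ref{thm:main}, the main result, computes two numbers $h_{\rm in}$ and $h_{\rm out}$ from the model and the seeds. They locate the lowest score inside the community and the highest score outside it. Up to a window of smaller order than the error bound,
\begin{quote}\em
PPR clustering recovers the community if and only if $h_{\rm in}>h_{\rm out}$.
\end{quote}
The theorem allows any number of seeds and any amount of regularization. With regularization, the in-degrees of a directed graph may be bounded.
\end{enumerate}

Section \ref{sec:pre} defines the algorithm and the model. Section \ref{sec:pop} treats the population graph, and Section \ref{sec:random} states the main results. Section \ref{sec:models} works out three block models. Appendix \ref{sec:proofs} contains the proofs.

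\section{Preliminaries}\label{sec:pre}

Let $A$ be the adjacency matrix of a graph on $V=\{1,\dots,N\}$, with loops allowed. Put $\dout_u=\sum_vA_{uv}$, $\din_v=\sum_uA_{uv}$ and $P_{uv}=A_{uv}/\dout_u$. In an undirected graph both degrees are written $d_v$. A ratio with zero denominator is set to zero. Inequalities between vectors are entrywise.

\subsection{Personalized PageRank and the local clustering algorithm}

Let $\alpha\in(0,1)$ be the teleportation constant and $\beta=1-\alpha$. The preference vector $\pi$ is a nonrandom probability vector, and its support $S$ is the seed set. The PPR vector and its regularized version are
\[
p=\alpha(I-\beta P\T)^{-1}\pi,\qquad p^\tau_v=\frac{p_v}{\din_v+\tau},\qquad \tau\ge0 .
\]
The case $\tau=0$ is adjusted PPR (aPPR), written $p^*$. The case $\tau>0$ is the regularized PPR (rPPR) of \citet{czr}. We let $\tau$ grow arbitrarily fast with $N$. Since $\tau p^\tau\to p$ as $\tau\to\infty$, this covers unadjusted PPR too.

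Let $\cC$ be the target community, with $S\subsetneq\cC\subsetneq V$. Given $|\cC|$, \emph{PPR clustering} returns the seeds and the $|\cC|-|S|$ other nodes with the largest scores $p^\tau_v$. \emph{Exact recovery} is the event that it returns $\cC$. Including the seeds automatically can only help, so our negative results also apply when the seeds are ranked with the other nodes. We analyze the exact vector $p$. Our comparisons of scores hold with a margin, so they persist under a sufficiently accurate approximation, such as that of \citet{acl}.

\subsection{Stochastic block model}

The entries $A_{uv}$ are Bernoulli with means $\bar A_{uv}$. In the directed model they are all independent. In the undirected model, $A$ is symmetric and the entries with $u\le v$ are independent. The three theorems require no block structure.

The main example is the DC-SBM \citep{karrer}. Node $v$ has a block $z(v)\in\{1,\dots,K\}$, and
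\[
\bar A_{uv}=\theta^{\rm out}_u\theta^{\rm in}_v\mathbf B_{z(u)z(v)},
\]
where $\theta^{\rm out}$ and $\theta^{\rm in}$ each sum to one over every block. In the undirected case they coincide and $\mathbf B$ is symmetric. The block degrees $\mathbf d^{\rm out}_k$ and $\mathbf d^{\rm in}_k$ are the row and column sums of $\mathbf B$, assumed positive. The block transition matrix is $\mathbf P_{jk}=\mathbf B_{jk}/\mathbf d^{\rm out}_j$.

\section{Population Analysis of PageRank}\label{sec:pop}

A bar marks a quantity computed from $\bar A$ in place of $A$. Define
\[
\delta=\min_u\bout_u>0,\qquad x_u=\frac{\bar p_u}{\bout_u},\qquad M=\max_ux_u,\qquad w_v=\bin_v+\delta .
\]
Thus $\beta x_u$ is the mass that $u$ sends along an edge of unit weight. In an undirected graph, $x=\bar p^*$.

\subsection{A representation of PPR vectors}

In the DC-SBM, let $\boldsymbol\pi_k$ be the mass of $\pi$ on block $k$, and let $\mathbf p=\alpha(I-\beta\mathbf P\T)^{-1}\boldsymbol\pi$.

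\begin{proposition}[Explicit form]\label{prop:pop}
Under the DC-SBM,
\[
\bar p_v=\alpha\pi_v+\bin_v\,\by_{z(v)},\qquad\text{where}\quad \by_k=(\mathbf p_k-\alpha\boldsymbol\pi_k)/\mathbf d^{\rm in}_k .
\]
\end{proposition}

The reduction to $K$ blocks is due to \citet{czr}. Their Theorem 1 states $\bar p_v=\theta_v^{\rm in}\mathbf p_{z(v)}$, which is correct when $\pi$ is proportional to $\theta^{\rm in}$ within each block. For other $\pi$ it misses the spike $\alpha\pi_v$, because a formula for $\bar P^s$ that holds for $s\ge1$ is also used at $s=0$. The spike does appear in the mean-field equations of \citet{akl}. With few seeds it makes $M$ much larger than every $\by_k$. An error that is small relative to $M$ can then still scramble the ranking.

\subsection{Conditions on the population graph}

Theorems \ref{thm:expand} and \ref{thm:main} use the following conditions, where $\eta\in(0,1)$ is an arbitrarily small constant.
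\begin{enumerate}[(C1)]
\item $\delta\ge\eta\log N$ and $\sum_u\exp\{-(1-\eta)\bout_u\}\le1$.
\item $(I-\beta\bar P\T)^{-1}w\le w/\eta$, and $\bin_u/\bout_u\le\delta/(\eta\log N)$ for all $u$.
\item Either $\tau\ge\eta\log N$, or (C1) also holds with in-degrees in place of out-degrees.
\end{enumerate}
With equal degrees, (C1) asks for $\delta\ge\log N/(1-\eta)$, just above the connectivity threshold. In an undirected graph, $\bar P\T\bar d=\bar d$ and $\bar d\le w\le2\bar d$. Hence \emph{for undirected graphs with $\alpha\ge2\eta$, (C1) implies (C2) and (C3)}.

In a directed graph, (C2) is a balance condition that keeps the walk from piling up on a few nodes. Under the DC-SBM, Proposition \ref{prop:pop} with $\pi\propto w$ gives
\begin{equation}\label{eq:balance}
(I-\beta\bar P\T)^{-1}w\le\Big(1+\frac{2\sum_k\mathbf d^{\rm in}_k}{\alpha\min_k\mathbf d^{\rm in}_k}\Big)w .
\end{equation}
So the first part of (C2) holds when $\alpha$ is fixed and each block receives a fixed share of the edges.

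\section{Personalized PageRank in Random Graphs}\label{sec:random}

\subsection{Entrywise error}

The first bound does not involve the number of nodes.

\begin{theorem}[Concentration at any graph size]\label{thm:free}
In the undirected model, for every $\alpha$, every $\pi$ and every $\epsilon\in[2/\delta,1]$,
\[
\bP\left(\frac{\|p^*-\bar p^*\|_\infty}{\|\bar p^*\|_\infty}>\frac{2\epsilon}{\alpha}\right)\le\frac{6}{\epsilon M}\,e^{-\epsilon^2\delta/10}.
\]
Moreover, $1/M\le\min\{\vol(S)/\alpha,\,N^2\}$, where $\vol(S)=\sum_{v\in S}\bar d_v$.
\end{theorem}

For $\delta\ge81\log N$, the choice $\epsilon=9\sqrt{\log N/\delta}$ gives the aPPR bound of \citet{czr}, with no assumption on the largest degree. For fixed $\alpha$ and $\delta\ge C\log\vol(S)$, a smaller $\epsilon$ gives the rate $\sqrt{\log\vol(S)/\delta}$ with probability $1-O(\vol(S)^{-5})$.

A threshold requires more than the size of the error. We follow the idea of \citet{afwz}, who compare an eigenvector with a linear function of $A$ instead of its population value. For PPR, the appropriate function is
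\[
\tilde p_v=\alpha\pi_v+\beta\sum_uA_{uv}x_u .
\]
Define the error scales
\[
\sigma_v=\sqrt{M(\bar p_v-\alpha\pi_v)\log N}+Mw_v\frac{\log N}{\delta},\qquad
\Lambda=\max_{v\notin S}\frac{\sigma_v}{\bin_v+\tau}.
\]

\begin{theorem}[Entrywise expansion]\label{thm:expand}
In the directed or undirected model, assume (C1) and (C2). With probability at least $1-O(N^{-5})-\sum_u\exp\{-(1-\eta/2)\bout_u\}$, which tends to one, every node $v$ satisfies
\begin{equation}\label{eq:expand}
|p_v-\tilde p_v|\le C\beta Mw_v\frac{\sqrt{\log N}}{\delta}\le\frac{C\sigma_v}{\sqrt{\log N}},
\qquad |p_v-\bar p_v|\le C\sigma_v .
\end{equation}
If (C3) also holds, then $\max_{v\notin S}|p^\tau_v-\bar p^\tau_v|\le C\Lambda$ with probability tending to one. The constants depend only on $\eta$.
\end{theorem}

Suppose that all degrees are comparable, as in \citet{czr}. Since $M\le\|\bar p\|_\infty/\delta$, \eqref{eq:expand} gives
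\[
\frac{\|p-\bar p\|_\infty}{\|\bar p\|_\infty}
=O\left(\sqrt{\frac{\|\bar p-\alpha\pi\|_\infty}{\|\bar p\|_\infty}\cdot\frac{\log N}{\delta}}+\frac{\log N}{\delta}\right).
\]
This is never worse than their rate. With one seed, $\|\bar p\|_\infty\ge\alpha$ and $\|\bar p-\alpha\pi\|_\infty\le\sum_ux_u\le1/\delta$, so it is $O(\log N/\delta)$.

The two theorems give sufficient conditions for exact recovery. They involve a separation measure $\Delta$ and the relative height $\kappa$ of the spike at the seeds.

\begin{corollary}[Sufficient conditions]\label{cor:suff}
In the undirected DC-SBM, let $\cC$ be block 1, with block degree $\mathbf d_1\ge2$. Suppose that $\by_1>\max_{k\ne1}\by_k$, and put $\Delta=1-\max_{k\ne1}\by_k/\by_1$ and $\kappa=M/\by_1$. Then aPPR recovers $\cC$ exactly
\begin{enumerate}[\normalfont(a)]
\item with probability $1-O(\mathbf d_1^{-5})$, whatever $N$ is, if $\delta\ge C\{\kappa/(\alpha\Delta)\}^2\log\mathbf d_1$, where $C$ is universal;
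\item with probability $1-O(N^{-5})$, for fixed $\alpha$, if $\delta\ge C_\alpha\,\kappa\Delta^{-2}\log N$.
\end{enumerate}
\end{corollary}

\subsection{The threshold for exact recovery}

Fix a node $v\notin S$. A \emph{profile} $q\in[0,1]^N$ is an alternative list of probabilities for the edges into $v$. Define
\[
\cI_v(q)=\sum_u\mathrm{kl}(q_u,\bar A_{uv}),\qquad F_h(q)=\sum_uq_u(\beta x_u-h)-h\tau,
\]
where $\mathrm{kl}$ is the Kullback--Leibler divergence between Bernoulli laws. We call $\cI_v(q)$ the cost of $q$. The sign of $F_h(A_{\cdot v})$ tells whether $\tilde p_v/(\din_v+\tau)$ is above or below $h$. The least cost of a score above $h$ (sign $+$) or below $h$ (sign $-$) is
\begin{align}
I^\pm_v(h)&=\min\{\cI_v(q):\pm F_h(q)\ge0\}\label{eq:primal}\\
&=\sup_{s:\,\pm s\ge0}\Big\{sh\tau-\sum_u\log\big(1-\bar A_{uv}+\bar A_{uv}e^{s(\beta x_u-h)}\big)\Big\}.\label{eq:dual}
\end{align}
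Here $\min\emptyset=\infty$, and the two forms agree by the minimax theorem. For $U\subset V\setminus S$, put
\[
\Sigma^\pm_U(h)=\sum_{v\in U}e^{-I^\pm_v(h)},\qquad \cN^\pm_U(h)=\#\{v\in U:\pm(p^\tau_v-h)\ge0\}.
\]
The two critical levels are the nonrandom numbers
\[
h_{\rm in}=\inf\{h:\Sigma^-_{\cC\setminus S}(h)\ge1\},\qquad
h_{\rm out}=\sup\{h:\Sigma^+_{V\setminus\cC}(h)\ge1\}.
\]

\begin{theorem}[Exact recovery threshold]\label{thm:main}
Consider directed or undirected models with $N\to\infty$ that satisfy (C1)--(C3) for a fixed $\eta$.
\begin{enumerate}[\normalfont(a)]
\item Fix $\epsilon\in(0,1)$. For any nonrandom sequences of sets $U\subset V\setminus S$ and levels $h$, with probability tending to one,
\[
\cN^\pm_U(h\pm\epsilon\Lambda)\le\Sigma^\pm_U(h)
\qquad\text{and}\qquad
\cN^\pm_U(h\mp\epsilon\Lambda)\ge\tfrac12\lfloor\Sigma^\pm_U(h)\rfloor .
\]
\item The extreme scores satisfy
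\[
\min_{v\in\cC\setminus S}p^\tau_v=h_{\rm in}+o_P(\Lambda),\qquad
\max_{v\notin\cC}p^\tau_v=h_{\rm out}+o_P(\Lambda).
\]
Hence the probability of exact recovery tends to one if $\liminf(h_{\rm in}-h_{\rm out})/\Lambda>0$, and to zero if $\limsup(h_{\rm in}-h_{\rm out})/\Lambda<0$.
\end{enumerate}
\end{theorem}

Two remarks help in reading the theorem.
\begin{enumerate}[(i)]
\item Concentration alone locates the scores to within $O(\Lambda)$. The theorem locates the extremes to within $o(\Lambda)$, and this is what produces the exact constants of the next section.
\item Part (a) is also informative below the threshold, since it counts the outsiders above any cutoff and the members below it.
\end{enumerate}

\section{Three Block Models}\label{sec:models}

The first two examples use aPPR in the undirected \emph{symmetric block model}. There are $K\ge2$ blocks of size $n=N/K$. The edge probability is $\delta f_1/n$ within blocks and $\delta f_0/n$ between blocks, where $f_1>f_0>0$ and $f_1+(K-1)f_0=1$. The numbers $K,f_0,f_1,\alpha$ are fixed. The target $\cC$ is block 1, and $\pi$ is uniform on $m$ of its nodes. Put
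\[
\lambda=f_1-f_0,\qquad \omega=\frac{\beta\lambda}{1-\beta\lambda}.
\]

\subsection{The number of seeds}

Let $\phi(y,f)=y\log(y/f)-y+f$ for $y\ge0$, and for $\mu>0$ set
\[
y^-(\mu)=\min\{y\ge0:\phi(y,f_1)\le1/\mu\},\qquad y^+(\mu)=\max\{y\ge0:\phi(y,f_0)\le1/\mu\}.
\]
The function $\omega\lambda+y^-(\mu)-y^+(\mu)$ is continuous and increases strictly from $-\infty$ to $(\omega+1)\lambda$. Let $\mu^*$ be its zero.

\begin{corollary}[Critical number of seeds]\label{cor:seeds}
Suppose that $\log N\ll\delta\ll N$, and let $\mu=m\delta/(n\log N)$. The probability of exact recovery tends to one if $\liminf\mu>\mu^*$, and to zero if $\limsup\mu<\mu^*$.
\end{corollary}

In Section \ref{sec:example}, $\omega\lambda\approx0.206$, $y^-(8)\approx0.257$ and $y^+(8)\approx0.462$, so $\mu^*\approx8.0$. Since $\omega$ decreases in $\alpha$, more teleportation always requires more seeds in this regime.

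\subsection{Logarithmic degrees}

Let $\delta=a\log N$ with $a>1$ fixed, and let $m/n\to r\in(0,1)$. Define
\begin{gather*}
G_f(t)=rfe^{t(\omega+1/r)}+(1-r)fe^{t\omega}+1-f,\\
g^-=\sup_{t<0}\frac1t\log\frac{G_{f_1}(t)}{1-1/a},\qquad
g^+=\inf_{t>0}\frac1t\log\frac{G_{f_0}(t)}{1-1/a}.
\end{gather*}
The blocks can be recovered from the whole graph as soon as $a>a_0=(\sqrt{f_1}-\sqrt{f_0})^{-2}$ \citep{as}.

\begin{corollary}[Threshold at logarithmic degree]\label{cor:log}
The probability of exact recovery tends to one if $g^->g^+$, and to zero if $g^-<g^+$. For every $\alpha$ and $r$, there is an $a>a_0$ at which it tends to zero.
\end{corollary}

Thus aPPR misses the information-theoretic threshold even when 99\% of the block is given as seeds. It weights a seed neighbor more heavily than another neighbor in the same block, although the two are equally informative.

\subsection{Regularization}

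On Twitter, \citet{czr} observed that PPR favors celebrities, that aPPR favors accounts with almost no followers, and that rPPR largely avoids both. The following directed DC-SBM has the same behavior.

There are two blocks of size $n$, with $\mathbf B_{11}=\mathbf B_{22}=0.6\,n\delta$ and $\mathbf B_{12}=\mathbf B_{21}=0.4\,n\delta$, where $\delta=\log^2N$. All expected out-degrees equal $\delta$, as do the expected in-degrees in the target block 1. In block 2, half of the nodes have expected in-degree $1$ and the rest have $2\delta-1$. The vector $\pi$ is uniform on half of block 1, and $\alpha$ is fixed.

\begin{corollary}[Benefit of regularization]\label{cor:reg}
In this model, with probability tending to one, unadjusted PPR and aPPR both fail, while rPPR with $\tau=\log^{3/2}N$ recovers block 1 exactly.
\end{corollary}

\section{Discussion}

This paper gives matching conditions for the success and failure of PPR clustering. The degree adjustment removes the degree bias from the population scores, but exact recovery also needs enough seeds to average out the first step of the walk.

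Several questions remain. Theorem \ref{thm:main} does not decide the window $h_{\rm in}-h_{\rm out}=o(\Lambda)$. Condition (C2) keeps $\alpha$ away from zero, and we do not know the threshold for vanishing teleportation. The threshold also needs out-degrees of order at least $\log N$. Below that scale we have only Theorem \ref{thm:free} and Corollary \ref{cor:suff}(a), which are for undirected graphs. Finally, our seeds are chosen without looking at the edges, so the negative results do not apply to methods that enlarge the seed set as they crawl.

\appendix
\section{Technical Proofs}\label{sec:proofs}

Besides the Chernoff and Bernstein inequalities, we use the generalized H\"older inequality of \citet{finner} in the following form. Let $\psi_1,\dots,\psi_k\ge0$ be functions of independent random variables, and suppose that each variable enters at most two of the functions. Then
\begin{equation}\label{eq:finner}
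\E\prod_i\psi_i\le\prod_i(\E\psi_i^2)^{1/2}.
\end{equation}
This applies when $\psi_i$ depends only on the edges at node $i$, since an edge has at most two endpoints. Tail bounds for such families were developed by \citet{glss}.

\subsection{Proof of Proposition \ref{prop:pop}}

We have $\bar P_{uv}=\theta^{\rm in}_v\mathbf P_{z(u)z(v)}$. Summing $\bar p=\alpha\pi+\beta\bar P\T\bar p$ over each block shows that the block totals of $\bar p$ solve the equation that defines $\mathbf p$. Hence
\[
\bar p_v=\alpha\pi_v+\theta^{\rm in}_v\beta(\mathbf P\T\mathbf p)_{z(v)}=\alpha\pi_v+\theta^{\rm in}_v(\mathbf p-\alpha\boldsymbol\pi)_{z(v)} .
\]
Finally, $\bin_v=\theta^{\rm in}_v\mathbf d^{\rm in}_{z(v)}$. \qed

\subsection{Proof of Theorem \ref{thm:free}}

Let
\[
\xi_v=\tilde p_v-d_vx_v=\sum_u(A_{uv}-\bar A_{uv})(\beta x_u-x_v).
\]
The coefficients have modulus at most $M$. Call $v$ \emph{bad} if $d_v<\bar d_v/2$ or $|\xi_v|>\epsilon M\bar d_v$. A single term contributes at most $M\le\epsilon M\bar d_v/2$ to $\xi_v$. By the Chernoff and Bernstein inequalities, $v$ is bad with probability at most
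\[
e^{-\bar d_v/8}+2\exp\Big\{-\frac{\epsilon^2\bar d_v}{8+4\epsilon/3}\Big\}\le3e^{-\epsilon^2\delta/10},
\]
both unconditionally and given that any one specified edge is present.

Call $v$ \emph{relevant} if $\bar p_v>\epsilon M$, or if $v$ has a neighbor $u$ with $x_u>\epsilon M$. At most $1/(\epsilon M)$ nodes are of the first kind. For the second kind,
\[
\sum_{u:\,x_u>\epsilon M}\sum_v\bar A_{uv}\le\sum_u\frac{\bar d_ux_u}{\epsilon M}=\frac1{\epsilon M}.
\]
A union bound over these nodes and edges shows that no relevant node is bad, except with probability $6(\epsilon M)^{-1}e^{-\epsilon^2\delta/10}$. Assume that none is.

Every node with $d_v\ge1$ then has $|\xi_v|/d_v\le2\epsilon M$. For a relevant node this holds because it is not bad. For any other node,
\[
\xi_v/d_v=\alpha\pi_v/d_v+\beta(Px)_v-x_v,
\]
and each of $\alpha\pi_v$, $(Px)_v$ and $x_v$ lies in $[0,\epsilon M]$. On the nonisolated nodes,
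\[
p^*_v-x_v=\beta\{P(p^*-x)\}_v+\xi_v/d_v .
\]
Taking the largest modulus on both sides gives $|p^*_v-x_v|\le2\epsilon M/\alpha$. An isolated node is bad, hence not relevant, and its error is $x_v\le\epsilon M$.

The bound on $1/M$ follows from $\alpha\le\sum_{v\in S}\bar p_v\le M\vol(S)$ and $1=\sum_v\bar d_vx_v\le MN^2$. \qed

\subsection{Proof of Theorem \ref{thm:expand}}

The constants $c,C>0$ depend only on $\eta$, and $N$ is large. Choose $c_0\in(0,1)$ with $1-c_0+c_0\log c_0\ge1-\eta/2$. By the Chernoff bound, the event
\[
\mathcal D=\{\dout_u\ge c_0\bout_u\text{ for all }u\}
\]
fails with probability at most $\sum_ue^{-(1-\eta/2)\bout_u}\le N^{-\eta^2/2}$. We first show that $\tilde p$ almost solves the PPR equation, for any source vector.

\begin{lemma}\label{lem:res}
Assume (C1), and let $b\ge0$ be a nonrandom nonzero vector. Put
\[
x^b_u=\{(I-\beta\bar P\T)^{-1}b\}_u/\bout_u,\qquad M_b=\max_ux^b_u,\qquad \tilde p^b=b+\beta A\T x^b .
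\]
On $\mathcal D$, apart from an event of probability $O(N^{-5})$,
\[
|(I-\beta P\T)\tilde p^b-b|\le C\beta M_b\frac{\sqrt{\log N}}{\delta}\,w .
\]
\end{lemma}

\begin{proof}
Drop the index $b$. The population equation is $\bout_ux_u=b_u+\beta\sum_i\bar A_{iu}x_i$. Therefore
\[
\xi_u:=\tilde p_u-\dout_ux_u=\beta\sum_i(A_{iu}-\bar A_{iu})x_i-x_u\sum_i(A_{ui}-\bar A_{ui}).
\]
Let $X_u=\xi_u/\max(\dout_u,c_0\bout_u)$, which depends only on the edges at $u$. On $\mathcal D$,
\[
(I-\beta P\T)\tilde p-b=-\beta P\T\xi=-\beta A\T X .
\]

Fix $v$ and condition on all edges at $v$. For $u\ne v$, the variable $\xi_u$ is a constant of modulus at most $2M$, plus a sum of independent centered terms bounded by $M$. By the population equation, the variance of this sum is at most
\[
\beta^2\sum_i\bar A_{iu}x_i^2+\bout_ux_u^2\le2M^2\bout_u .
\]
By Bernstein's inequality, $\xi_u$ has subexponential norm at most $CM(\bout_u)^{1/2}$. So $X_u$ has subexponential norm at most $CM/\sqrt\delta$. Its mean is smaller. By Cauchy--Schwarz,
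\[
|\E X_u|\le\frac{|\E\xi_u|}{\bout_u}+\frac{\E\{|\xi_u|\,|\dout_u-\bout_u|\}}{c_0(\bout_u)^2}\le\frac{CM}{\delta}.
\]
The in-neighbors of $v$ are fixed by the conditioning. For $|s|\le c\sqrt\delta/M$, \eqref{eq:finner} gives
\[
\E\exp\Big\{s\sum_{u\ne v}A_{uv}(X_u-\E X_u)\Big\}
\le\prod_{u\ne v:\,A_{uv}=1}\big(\E e^{2s(X_u-\E X_u)}\big)^{1/2}
\le\exp(Cs^2\din_vM^2/\delta).
\]
Hence, with conditional probability $1-O(N^{-6})$,
\[
\Big|\sum_{u\ne v}A_{uv}X_u\Big|\le CM\Big(\frac{\din_v}{\delta}+\sqrt{\frac{\din_v\log N}{\delta}}+\frac{\log N}{\sqrt\delta}\Big).
\]
Unconditionally, with probability $1-O(N^{-6})$, we have $\din_v\le Cw_v$, and the possible loop term satisfies $|X_v|\le CM\log N/\sqrt\delta$. Since $w_v\ge\delta\ge\eta\log N$, each term is at most $CMw_v\sqrt{\log N}/\delta$. A union bound over $v$ completes the proof.
\end{proof}

Next we bound the resolvent by applying the lemma with $b=w$. By (C2), $M_w\le C\delta/\log N$. Hence
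\[
(I-\beta P\T)\tilde p^w\ge(1-C/\sqrt{\log N})\,w\ge w/2 .
\]
Also $\E\tilde p^w\le w/\eta$ by (C2). Bernstein's inequality then gives $\tilde p^w_v\le2w_v/\eta+CM_w\log N\le Cw_v$ for all $v$, with probability $1-O(N^{-5})$. The matrix $(I-\beta P\T)^{-1}=\sum_k(\beta P\T)^k$ is entrywise nonnegative, so
\[
(I-\beta P\T)^{-1}w\le2\tilde p^w\le Cw .
\]

Now apply the lemma with $b=\alpha\pi$. Since
\[
p-\tilde p=(I-\beta P\T)^{-1}\{\alpha\pi-(I-\beta P\T)\tilde p\},
\]
the first bound in \eqref{eq:expand} follows. The difference $\tilde p_v-\bar p_v$ is a sum of independent centered terms bounded by $M$, with variance at most $M(\bar p_v-\alpha\pi_v)$. Bernstein's inequality gives the second bound.

Finally, assume (C3) and write $t_v=\bin_v+\tau$, so that $t_v\ge\eta\log N$. With probability tending to one,
\begin{equation}\label{eq:den}
\din_v+\tau\ge ct_v\quad\text{for all }v .
\end{equation}
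If the in-degrees satisfy (C1), this follows as for $\mathcal D$. If $\tau\ge\eta\log N$, it is trivial for nodes with $\bin_v\le48\log N$ and follows from the Chernoff bound for the others. For $v\notin S$,
\begin{equation}\label{eq:mean}
\bar p^\tau_v\le M,\qquad(\bar p^\tau_v)^2\,\bin_v\le M\bar p_v .
\end{equation}
So Bernstein's inequality gives $\bar p^\tau_v|\din_v-\bin_v|\le C\sigma_v$ for all such $v$, with probability $1-O(N^{-5})$. The last claim of the theorem follows from the identity
\[
(\din_v+\tau)(p^\tau_v-\bar p^\tau_v)=p_v-\bar p_v-\bar p^\tau_v(\din_v-\bin_v).
\]
\qed

\subsection{Proof of Corollary \ref{cor:suff}}

By Proposition \ref{prop:pop}, it suffices that every nonseed score is within less than $\Delta\by_1/2$ of its population value. Note that $\kappa\ge1\ge\Delta$.

For (a), take $\epsilon=\alpha\Delta/(5\kappa)$ in Theorem \ref{thm:free}, so that $2\epsilon M/\alpha=2\Delta\by_1/5$. For large $C$ we have $\epsilon^2\delta\ge70\log\mathbf d_1$. In particular, $\epsilon\ge2/\delta$ and $1/(\epsilon\alpha)\le\epsilon^{-2}\le\delta\le\mathbf d_1$. As $1/M\le\mathbf d_1/\alpha$, the failure probability is at most $6\mathbf d_1^{-5}$.

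For (b), conditions (C1)--(C3) hold with $\eta=\alpha/2$. For $\delta\ge12\log N$, every exceptional event in the proof of Theorem \ref{thm:expand} has probability $O(N^{-5})$. The claim follows from
\[
\Lambda\le\by_1\big(\sqrt{\kappa\log N/\delta}+2\kappa\log N/\delta\big).
\]
\qed

\subsection{Proof of Theorem \ref{thm:main}}

We treat the sign $+$ and omit it. The estimates in Step 1 are two-sided, so the proof for the sign $-$ is the same with the comparisons of scores reversed. Constants may now depend on $\eta$ and $\epsilon$.

By \eqref{eq:expand} and \eqref{eq:den}, with probability tending to one, every nonseed score is within $C\Lambda/\sqrt{\log N}$ of $\tilde p_v/(\din_v+\tau)$. As $\epsilon$ is arbitrary, it suffices to count the events
\[
E_v(h)=\{F_h(A_{\cdot v})\ge0\}
\]
in place of $\{p^\tau_v\ge h\}$, with any fixed multiple of $\epsilon\Lambda$ as the margin. These events shrink as $h$ increases. The Chernoff bound and \eqref{eq:dual} give
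\begin{equation}\label{eq:upper}
\bP\{E_v(h)\}\le e^{-I_v(h)} .
\end{equation}
Note that $I_v(h)=0$ when $\bar p^\tau_v\ge h$.

\medskip\noindent\emph{Step 1: profiles of moderate cost.}
Put $J_v=2\log N$ if $\tau\ge\eta\log N$, and $J_v=\min\{2\log N,(1-\eta/2)\bin_v\}$ otherwise. By (C3), $\sum_ve^{-J_v}\to0$. Write
\[
|q|=\sum_uq_u,\qquad Y(q)=\frac{\beta\sum_uq_ux_u}{|q|+\tau}.
\]
We claim that every profile with $\cI_v(q)\le J_v$ satisfies
\begin{gather}
ct_v\le|q|+\tau\le Ct_v,\qquad \beta\sum_uq_ux_u\le2\bar p_v+4M\log N,\label{eq:prof1}\\
|Y(q)-\bar p^\tau_v|\le C\Lambda\sqrt{\cI_v(q)/\log N}.\label{eq:prof2}
\end{gather}
The inequality $\mathrm{kl}(s,t)\ge(\sqrt s-\sqrt t)^2$ and the triangle inequality give, for every vector $g\ge0$,
\begin{equation}\label{eq:hell}
\Big|\big(\textstyle\sum_uq_ug_u\big)^{1/2}-\big(\sum_u\bar A_{uv}g_u\big)^{1/2}\Big|\le\{\|g\|_\infty\cI_v(q)\}^{1/2}.
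\end{equation}
Taking $g=1$ and $g=\beta x$ proves the upper bounds in \eqref{eq:prof1}. For the lower bound, take $g=1$. If $\tau\ge\eta\log N$, then $\bin_v\le2|q|+4\tau/\eta$. Otherwise $|q|\ge(1-\sqrt{1-\eta/2})^2\,\bin_v$.

For \eqref{eq:prof2}, write
\[
(|q|+\tau)\{Y(q)-\bar p^\tau_v\}=\Big(\beta\sum_uq_ux_u-\bar p_v\Big)-\bar p^\tau_v(|q|-\bin_v).
\]
By \eqref{eq:hell} and \eqref{eq:mean}, the modulus of the right side is at most
\[
4\sqrt{M\bar p_v\cI_v(q)}+2M\cI_v(q)\le4\sigma_v\sqrt{\cI_v(q)/\log N}.
\]
Since $\sigma_v\le\Lambda t_v$, the claim follows.

\medskip\noindent\emph{Step 2: a small change of level gains a power of $N$.}
There is a constant $\zeta>0$ such that
\begin{equation}\label{eq:steep}
e^{-I_v(h+\epsilon\Lambda)}\le N^{-\zeta}e^{-I_v(h)}+e^{-J_v}\qquad\text{whenever }\bar p^\tau_v\le h .
\end{equation}
To prove this, we may assume $I_v(h+\epsilon\Lambda)\le J_v$. Let $q$ be the minimizer in \eqref{eq:primal}, so that $Y(q)\ge h+\epsilon\Lambda$. By \eqref{eq:prof2}, $\cI_v(q)\ge c\log N$ and $h-\bar p^\tau_v\le C\Lambda$. Thus
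\[
F_h(q)\ge c\Lambda t_v,\qquad F_h(\bar A_{\cdot v})=(\bar p^\tau_v-h)t_v\ge-C\Lambda t_v .
\]
Since $F_h$ is affine, it is nonnegative at $(1-c')q+c'\bar A_{\cdot v}$ for a small constant $c'>0$. The cost is convex and vanishes at $\bar A_{\cdot v}$. Therefore
\[
I_v(h)\le(1-c')\cI_v(q)\le I_v(h+\epsilon\Lambda)-cc'\log N .
\]

\medskip\noindent\emph{Step 3: a matching lower bound.}
Uniformly in $v$ and $h$,
\begin{align}
\bP\{E_v(h-\epsilon\Lambda)\}&\ge ce^{-I_v(h)}&&\text{if }I_v(h)\le J_v,\label{eq:lower}\\
\bP\{E_v(h-\epsilon\Lambda)\}&\ge1-C/\log N&&\text{if }\bar p^\tau_v\ge h.\label{eq:typical}
\end{align}
Let $q$ attain $I_v(h)$, and put $y=Y(q)$. Then $y\ge h$ and $0\le y\le M$. Let $\mathbb Q$ be the law under which the edges into $v$ are independent with probabilities $q_u$. Under $\mathbb Q$, the variable $F_{y-\epsilon\Lambda}(A_{\cdot v})$ has mean $\epsilon\Lambda(|q|+\tau)\ge c\Lambda t_v$. Its variance is at most
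\[
2\sum_uq_u(\beta x_u-y)^2+2|q|\Lambda^2\le4M\beta\sum_uq_ux_u+2|q|\Lambda^2\le\frac{C(\Lambda t_v)^2}{\log N}.
\]
The first inequality uses $y|q|\le\beta\sum_uq_ux_u$. The second uses \eqref{eq:prof1}, $t_v\ge\eta\log N$ and $M\bar p_v+M^2\log N\le\sigma_v^2/\log N$.

Write $E=E_v(h-\epsilon\Lambda)$, which contains $E_v(y-\epsilon\Lambda)$. Chebyshev's inequality gives $\mathbb Q(E)\ge1-C/\log N$. If $\bar p^\tau_v\ge h$, then $q=\bar A_{\cdot v}$, and this is \eqref{eq:typical}. In general, the data processing inequality gives
\[
\mathbb Q(E)\log\{1/\bP(E)\}\le I_v(h)+\log2 .
\]
Since $I_v(h)\le2\log N$, this proves \eqref{eq:lower}.

\medskip\noindent\emph{Step 4: counting.}
Write $\Sigma=\Sigma_U(h)$. For the upper bound, let $U_0=\{v\in U:\bar p^\tau_v\ge h\}$ and $j=\lfloor\Sigma\rfloor+1-|U_0|$. Each node of $U_0$ contributes one to $\Sigma$, so $j\ge1$ and $\Sigma_{U\setminus U_0}(h)<j$. By \eqref{eq:upper} and \eqref{eq:steep}, the expected number of $v\in U\setminus U_0$ for which $E_v(h+\epsilon\Lambda)$ occurs is at most $N^{-\zeta}j+o(1)$. By Markov's inequality, this number is at most $j-1$ with probability tending to one. Adding $|U_0|$ gives at most $\lfloor\Sigma\rfloor$.

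For the lower bound, we may assume $\Sigma\ge1$. Let $h'=h-\epsilon\Lambda$ and $U_1=\{v\in U:\bar p^\tau_v\ge h'\}$. Let $W$ count the $v\in U$ for which $E_v(h'-\epsilon\Lambda)$ occurs. If $|U_1|\ge3\Sigma/4$, then \eqref{eq:typical} and Markov's inequality give $W\ge2|U_1|/3\ge\Sigma/2$ with probability tending to one.

Otherwise $\Sigma_{U\setminus U_1}(h)\ge\Sigma/4$, and \eqref{eq:steep} at level $h'$ gives $\Sigma_U(h')\ge N^\zeta\Sigma/5$. The nodes with $I_v(h')>J_v$ contribute $o(1)$ to this sum. Hence $\E W\ge cN^\zeta\Sigma$ by \eqref{eq:lower}. By \eqref{eq:finner},
\[
\E e^{-W}\le\prod_{v\in U}\big[1-(1-e^{-2})\bP\{E_v(h'-\epsilon\Lambda)\}\big]^{1/2}\le e^{-0.4\,\E W}.
\]
So $\bP(W\le\Sigma)\le\exp(\Sigma-0.4\,\E W)\to0$. This proves (a).

\medskip\noindent\emph{Step 5: the extremes.}
The level $h_{\rm out}$ is finite. It is at least $\bar p^\tau_v$ for every $v\notin\cC$. For $h>M$, no profile is feasible in \eqref{eq:primal} unless $\tau=0$ and $q=0$. That profile costs at least $\bin_v$, so $\Sigma_{V\setminus\cC}(h)<1$ by (C3).

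The function $\Sigma_{V\setminus\cC}$ is nonincreasing. It is less than one at $h_{\rm out}+\epsilon\Lambda$ and at least one at $h_{\rm out}-\epsilon\Lambda$. Applying (a) at these two levels shows that the largest outside score is within $2\epsilon\Lambda$ of $h_{\rm out}$, with probability tending to one. The same argument with the sign $-$ handles $h_{\rm in}$, and (b) follows. \qed

\subsection{Proof of Corollary \ref{cor:seeds}}

Let $\gamma=\alpha/(n\delta)$. For $k\ne1$, the block equation gives $\mathbf p_1-\mathbf p_k=\alpha+\beta\lambda(\mathbf p_1-\mathbf p_k)$. Hence $\by_1-\by_k=\omega\gamma$, and
\begin{equation}\label{eq:sym}
x_u=\by_2+\gamma\Big(\omega\mathbf 1_{u\in\cC}+\frac nm\mathbf 1_{u\in S}\Big).
\end{equation}
In particular, $\by_1\asymp\gamma$, $\Delta\asymp1$ and $\kappa\asymp n/m$. By passing to subsequences, assume that $\mu\to\mu_0\in[0,\infty]$. If $\mu_0=\infty$, Corollary \ref{cor:suff}(b) applies.

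Suppose that $0<\mu_0<\infty$. Then $m/n\to0$ and $\Lambda\asymp\gamma$. Let $f=f_1$ for $v\in\cC\setminus S$ and $f=f_0$ for $v\notin\cC$. In \eqref{eq:dual}, substitute $h=\beta\{\by_2+\gamma(\omega f+y)\}$ and $s=tm/(n\beta\gamma)$, with $y$ and $t$ fixed. Then
\[
s(\beta x_u-h)=t\mathbf 1_{u\in S}+t\frac mn(\omega\mathbf 1_{u\in\cC}-\omega f-y).
\]
The edge probabilities tend to zero, so the objective in \eqref{eq:dual}, divided by $\log N$, tends to
\[
\mu_0\{ty-f(e^t-1)\}.
\]
The objectives are concave in $t$. Their suprema over a half-line therefore converge whenever the limit tends to $-\infty$ along it. Thus $I^+_v(h)/\log N\to\mu_0\phi(y,f)$ for $y>f$, and $I^-_v(h)/\log N\to\mu_0\phi(y,f)$ for $0<y<f$. For $y<0$, the limit is unbounded above on $t\le0$, so $I^-_v(h)/\log N\to\infty$.

Both $\cC\setminus S$ and $V\setminus\cC$ have size of order $N$. The sums $\Sigma^\pm$ therefore tend to zero or to infinity according as these limits are above or below one. It follows that
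\[
\frac{h_{\rm in}-h_{\rm out}}{\beta\gamma}\longrightarrow\omega\lambda+y^-(\mu_0)-y^+(\mu_0),
\]
and Theorem \ref{thm:main} applies.

Suppose that $\mu_0=0$. With probability tending to one, all degrees lie in $[\delta/2,2\delta]$. Since $m=o(n)$, some node of $\cC\setminus S$ then scores at most $4/(n\delta)$. An outsider with at least $j$ seed neighbors scores at least $\alpha\beta j/(4m\delta^2)$. This exceeds $4/(n\delta)$ for $j=\lceil17m\delta/(\alpha\beta n)\rceil$, and $j\le m$ for large $N$.

The outsiders' numbers of seed neighbors are independent $\mathrm{Binomial}(m,b)$ variables, with $b=\delta f_0/n$. If $j=1$, each reaches $j$ with probability at least $b$, and $nb\to\infty$. If $j\ge2$, then $mb/j\ge\alpha\beta f_0/34$, while $j$ and $mb$ are $o(\log N)$. Each count then reaches $j$ with probability at least $(mb/j)^je^{-2mb}=N^{-o(1)}$. In either case, some outsider has at least $j$ seed neighbors with probability tending to one. \qed

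\subsection{Proof of Corollary \ref{cor:log}}

Conditions (C1)--(C3) hold for small $\eta$ because $a>1$, and $\Lambda\asymp\gamma$. In \eqref{eq:dual}, substitute $h=\beta(\by_2+\gamma y)$ and $s=t/(\beta\gamma)$. By \eqref{eq:sym}, the objective divided by $\log N$ tends to
\[
a\{1-e^{-ty}G_f(t)\}.
\]
Take $f=f_0$. If $y>g^+$, this limit exceeds one for some $t>0$. If $y<g^+$, it is below one for all $t\ge0$. In that case it also tends to $-\infty$ as $t\to\infty$, because $g^+\le\omega+1/r$. As in the previous proof, $h_{\rm out}=\beta\{\by_2+\gamma(g^++o(1))\}$. The same reasoning with $f=f_1$, $t\le0$ and $g^-\ge0$ gives $h_{\rm in}=\beta\{\by_2+\gamma(g^-+o(1))\}$. Theorem \ref{thm:main} yields the first claim.

For the second claim, let $a\in(a_0,2a_0)$ and note that $a_0>1$. Take $v\in\cC\setminus S$ and $v'$ in block 2, and put $q_u=(\bar A_{uv}\bar A_{uv'})^{1/2}$. This profile costs $\{a/a_0+o(1)\}\log N$ at both $v$ and $v'$.

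For a small fixed $t>0$, form $q^\pm$ by multiplying $q$ by $1\pm t(1-m/n)$ on $S$ and by $1\mp tm/n$ on $\cC\setminus S$. The total on $\cC$ is unchanged, so both costs change by only $O(t^2)\log N$. By \eqref{eq:sym}, however, $\pm\{Y(q^\pm)-Y(q)\}\ge ct\gamma$. Now set
\[
q^{\rm out}=(1-t^{3/2})q^++t^{3/2}\bar A_{\cdot v'},\qquad q^{\rm in}=(1-t^{3/2})q^-+t^{3/2}\bar A_{\cdot v}.
\]
This moves each score by $O(t^{3/2}\gamma)$. By convexity, $\cI_{v'}(q^{\rm out})$ and $\cI_v(q^{\rm in})$ are at most
\[
(1-t^{3/2})\{a/a_0+O(t^2)+o(1)\}\log N .
\]
Choose $t$ small, and then $a$ close to $a_0$. Both costs are then at most $(1-c')\log N$ for some $c'>0$. There are order $N$ choices of $v$ and of $v'$, all with the same profiles. By \eqref{eq:primal},
\[
h_{\rm out}-h_{\rm in}\ge Y(q^{\rm out})-Y(q^{\rm in})\ge ct\gamma ,
\]
so Theorem \ref{thm:main} gives failure. \qed

\subsection{Proof of Corollary \ref{cor:reg}}

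Condition (C1) is clear, and (C2) follows from \eqref{eq:balance} and $\bin_u\le2\bout_u$. As before, $\by_1-\by_2=\omega\gamma$, now with $\lambda=0.2$. Since $\by=\beta\mathbf P\T\mathbf p/(n\delta)$, both $n\delta\by_1$ and $n\delta\by_2$ lie in $[0.4\beta,0.6\beta]$. Also $M\asymp\gamma$, so Theorem \ref{thm:expand} gives $\|p-\bar p\|_\infty=o_P(1/n)$. The statements below hold with probability tending to one.

For unadjusted PPR, the popular outsiders have values $(2+o(1))\delta\by_2$. The nonseed members have values $(1+o(1))\delta\by_1$, which are smaller because $\by_1\le1.5\,\by_2$.

For aPPR, consider the outsiders of expected in-degree one. Independently, and with probability bounded away from zero, each has exactly one in-neighbor $u$, and $u$ is a seed. So some outsider scores $\beta p_u/\dout_u=(1+o(1))\beta(\by_1+2\gamma)$. The nonseed members score $(1+o(1))\by_1$, which is smaller because
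\[
\beta(\by_1+2\gamma)-\by_1=2\beta\gamma-\alpha\by_1\ge1.4\beta\gamma .
\]

For rPPR, (C3) holds and $\Lambda=o(\gamma)$. The population scores are $(1-o(1))\by_1$ on $\cC\setminus S$ and at most $\by_2$ outside $\cC$. The last claim of Theorem \ref{thm:expand} gives exact recovery. \qed

\end{document}
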